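# Sum-Capacity of the Cellular Uplink with Cell-Edge Interference in the Soft Frequency Reuse Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaaban and Sezgin showed that treating interference as noise (TIN) in a Gaussian cellular uplink is improved by time division multiple access (TDMA) within a cell. This paper gives a matching converse for a class of uplinks. We consider two cells, each with an edge user that reaches the other base station over a weak link and a center user that does not reach it. Under explicit conditions on the powers and gains, TDMA-TIN with power control, known in practice as soft frequency reuse, achieves the sum-capacity exactly. The conditions hold on an open set of these parameters and allow interference above the noise level. The converse rests on a new entropy inequality, valid for all powers, all dimensions and all $0\le g<1$. It says that no pair of independent inputs gives a larger value of $h(X+W+Z)-h(\sqrt gX+Z)$ per dimension than Gaussian time division, where $Z$ is standard Gaussian. As a special case, TDMA achieves the sum-capacity of the weak 2-user Gaussian interference channel along an explicit curve of cross gains, for every pair of powers.

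## I. Introduction

In the Gaussian interference channel (IC) with noisy interference, the sum-capacity is achieved by Gaussian codes and treating interference as noise (TIN) [1]–[3]. The cellular uplink behaves differently. Chaaban and Sezgin [4] studied a multiple access channel (MAC) interfering with a point-to-point (P2P) channel, a network called the PIMAC. They showed that if the two MAC users have cross gains of different magnitudes, then separating them by time division (TDMA-TIN) strictly improves on simultaneous transmission. They left the sum-capacity at weak interference open.

Exact results for this network are known for strong interference and in special weak cases, such as equal cross gains [5], [6]. Other work has been approximate. The linear deterministic model was studied in [7], [8]. Regimes where TDMA-TIN is within a constant gap of the sum-capacity were found in [8], together with regimes where interference alignment outperforms it. Generalized degrees of freedom of larger uplinks were studied in [9]. Such results cannot decide whether TDMA-TIN is exactly optimal, since even the gain found in [4] can be smaller than their gaps.

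The obstacle to an exact converse is the quantity
$$h(X+W+Z)-h(\sqrt g\,X+Z),\tag{1}$$
where $X$ and $W$ are independent codewords and $Z$ is white Gaussian noise. If $W=0$, the worst case noise lemma applies. Otherwise, the entropy of a sum of two arbitrary inputs must be bounded from above, and for a given $X$ the best $W$ need not be Gaussian. Effects of this kind make Gaussian inputs suboptimal in related problems [10], [11]. The closest earlier bound is due to Zamir and Erez [12], who showed that replacing $W$ by a white Gaussian vector costs at most half a bit per dimension (see also [13]).

In this paper, we determine the supremum of (1) per dimension under power constraints, for all powers and all $0\le g<1$. It is given by Gaussian TDMA. This yields a sum-capacity upper bound for two mutually interfering cells. When one user in each cell causes no interference, the bound has the following consequences.

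- In an explicit regime, the sum-capacity is achieved by TDMA-TIN with power control. Edge users of adjacent cells take disjoint slots, and center users reuse the neighbor's edge slot at reduced power. This is the soft frequency reuse pattern of [14]. The result extends to balanced bipartite networks with any number of cells.
- For the PIMAC with a single weak cross link, the sum-capacity is determined for any MAC powers, once the P2P power is large enough.
- For the weak 2-user IC with any powers, TDMA achieves the sum-capacity along an explicit curve of cross gains. Near-optimality of TDMA at moderate interference was shown in [15].

The proof follows a maximum entropy problem along the heat flow. The optimality conditions of this problem parallel those of the log-concave projection [16]. The main step is a variance comparison on the flat pieces of a convex function. It was suggested by the Gaussian (B)-inequality [17], and its proof uses Korevaar's concavity maximum principle [18].

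Section II gives the system model, and Section III describes the scheme. The sum-capacity results are stated in Section IV, and the upper bound is proved in Section V. Section VI discusses examples, and Section VII concludes.

## II. System Model

For $j\in\{1,2\}$, let $\bar\jmath=3-j$. Cell $j$ contains an *edge user* with signal $X_j$ and a *center user* with signal $W_j$. Base station $j$ receives
$$Y_j=X_j+W_j+a_{\bar\jmath}X_{\bar\jmath}+b_{\bar\jmath}W_{\bar\jmath}+Z_j,\tag{2}$$
where the gains are real and $Z_j\sim\mathcal N(0,1)$ is i.i.d. over time.

The four users have independent messages, and their codewords satisfy $\mathbb E|X_j^n|^2\le nP_j$ and $\mathbb E|W_j^n|^2\le nQ_j$. Each base station decodes the two messages of its cell. The sum-capacity $C_\Sigma$ is the supremum of the sum-rates achievable with vanishing average error probability.

We write
$$g_j=a_j^2,\qquad y_j=Q_j+g_{\bar\jmath}P_{\bar\jmath},$$
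and assume $g_j<1$ throughout. We say that the network has *cell-edge interference* if $b_1=b_2=0$. The PIMAC is obtained by removing one user from cell 2, and the 2-user IC by setting $Q_1=Q_2=0$.

Rates are in nats unless stated otherwise, and $C(x)=\frac12\ln(1+x)$.

## III. Treating Interference as Noise

### A. The time sharing parameter

For $0\le g<1$ and $x,y\ge0$, define $\phi_g(x)=C(x)-C(gx)$ and
$$F_g(x,y)=\max_{\alpha\in[0,1]}\left\{\alpha\,\phi_g\!\left(\frac x\alpha\right)+(1-\alpha)\,C\!\left(\frac y{1-\alpha}\right)\right\},\tag{3}$$
where a term with zero weight is zero. The function $F_g$ is continuous in $(x,y)$, and in $g$ on $(0,1)$. Also $F_0(x,y)=C(x+y)$. Let
$$k(x)=\ln(1+x)-\frac{x}{1+x},\qquad k_g(x)=k(x)-k(gx).$$
Then
$$C(x)-xC'(x)=\tfrac12k(x),\qquad \phi_g(x)-x\phi_g'(x)=\tfrac12k_g(x).\tag{4}$$
The function $k$ increases strictly from $0$ to $\infty$, and $k_g$ increases strictly from $0$ to $\ln(1/g)$.

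Let $g,x,y>0$. The derivative of the objective in (3) is
$$\tfrac12\left[k_g(x/\alpha)-k\big(y/(1-\alpha)\big)\right],\tag{5}$$
which is strictly decreasing in $\alpha$. If $k(y)\ge\ln(1/g)$, the maximizer is $\alpha=0$ and $F_g(x,y)=C(y)$. Otherwise, it is the unique $\alpha\in(0,1)$ with
$$k_g(v)=k(p),\qquad v=\frac x\alpha,\quad p=\frac y{1-\alpha}.\tag{6}$$

### B. TDMA-TIN with power control

Assume $g_j>0$ and $y_j>0$. Let $\alpha_j$ be the maximizer for $F_{g_j}(P_j,y_j)$, and set $v_j=P_j/\alpha_j$ and $p_j=y_j/(1-\alpha_j)$. If $P_j=0$, we take $\alpha_j=v_j=0$. The *soft frequency reuse regime* is defined by
$$\alpha_j>0\ \text{ if }P_j>0,\qquad \alpha_1+\alpha_2\le1,\qquad g_jv_j\le p_{\bar\jmath}\quad(j=1,2).\tag{7}$$
In this regime, the users send Gaussian codewords with the following powers.

| Fraction of time | $X_1$ | $W_1$ | $X_2$ | $W_2$ |
|---|---|---|---|---|
| $\alpha_1$ | $v_1$ | $0$ | $0$ | $p_2-g_1v_1$ |
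| $\alpha_2$ | $0$ | $p_1-g_2v_2$ | $v_2$ | $0$ |
| $1-\alpha_1-\alpha_2$ | $0$ | $p_1$ | $0$ | $p_2$ |

The average power of $W_j$ is $(1-\alpha_j)p_j-g_{\bar\jmath}P_{\bar\jmath}=Q_j$, as required. Both receivers use TIN. With cell-edge interference, cell $j$ achieves
$$\alpha_jC(v_j)+(1-\alpha_j)C(p_j)-\alpha_{\bar\jmath}\,C(g_{\bar\jmath}v_{\bar\jmath}).$$
Adding over $j$ gives the sum-rate
$$\overline C_\Sigma\triangleq F_{g_1}(P_1,y_1)+F_{g_2}(P_2,y_2).\tag{8}$$

## IV. TDMA-TIN Achieves the Sum-Capacity

Theorem 3 in Section V shows that $C_\Sigma\le\overline C_\Sigma$ for every network (2) with $g_1,g_2<1$. We first draw the consequences.

**Theorem 1.** *Let $0<g_j<1$ and $y_j>0$, and suppose that (7) holds. With cell-edge interference, TDMA-TIN with power control is sum-capacity optimal, and*
$$C_\Sigma=F_{g_1}(P_1,\,Q_1+g_2P_2)+F_{g_2}(P_2,\,Q_2+g_1P_1).$$
*For arbitrary $b_1,b_2$, the same scheme is within $C(b_1^2Q_1)+C(b_2^2Q_2)$ of $C_\Sigma$.*

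*Proof.* The first claim follows from (8) and Theorem 3. For the second, additional Gaussian interference of power $I$ reduces a TIN rate by at most $C(I)$. Averaging over the slots and using the concavity of $C$ gives the stated gap. ∎

The conditions (7) can be checked from the sign of (5). Consider the symmetric network with parameters $P>0$, $Q$ and $g$, and let $y=Q+gP$. Then (7) says that $gP/(gP+y)\le\alpha\le1/2$, which is equivalent to
$$k(2P+Q/g)\ge2k(2gP+Q)\quad\text{and}\quad k_g(2P)\le k(2y).\tag{9}$$
The second condition always holds if $Q\ge P$. The first holds for all $g$ up to a threshold.

The bound is also tight in a regime where the edge users are decoded at both base stations.

**Corollary 1.** *Assume cell-edge interference and $0<g_j<1$. If $k(y_j)\ge\ln(1/g_j)$ and $g_j(1+y_j)\le1+Q_{\bar\jmath}$ for $j=1,2$, then $C_\Sigma=C(y_1)+C(y_2)$.*

*Proof.* Here $\overline C_\Sigma=C(y_1)+C(y_2)$. Let $X_j$ have rate $C\big(g_jP_j/(1+Q_{\bar\jmath})\big)$ and $W_j$ have rate $C(Q_j)$. Receiver $j$ can successively decode $X_j$, $X_{\bar\jmath}$ and $W_j$, where the first step uses $g_j(1+y_j)\le1+Q_{\bar\jmath}$. The four rates add up to $\overline C_\Sigma$. ∎

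Next, take $P_2=0$ and $b_1=b_2=0$. This is the PIMAC of [4] with $h_{22}=h_{31}=0$ and $h_{12}^2=g_1$. The MAC powers are $P_1,Q_1$, and the P2P power is $Q_2$.

**Corollary 2.** *Consider this PIMAC with positive powers and $0<g=g_1<1$, so that $y_2=Q_2+gP_1$.*

*(a) If $k_g(y_2/g)\ge k(Q_1y_2/Q_2)$, then TDMA-TIN with power control is optimal, and*
$$C_\Sigma=F_g(P_1,Q_1)+C(Q_2+gP_1).$$

*(b) If $k(Q_1)\ge\ln(1/g)$, then*
$$C_\Sigma=C(Q_1)+C(Q_2)+C\!\left(\min\left\{\frac{P_1}{1+Q_1},\frac{gP_1}{1+Q_2}\right\}\right).$$

*For fixed $g,P_1,Q_1$, one of these cases holds for all sufficiently large $Q_2$.*

*Proof.* Condition (7) reduces to $\alpha_1\ge gP_1/y_2$. By (5), this is the condition in (a).

In (b), the rate is achieved by decoding $X_1$ first at both receivers, a special case of the scheme in [6]. It equals the smaller of $\overline C_\Sigma=C(Q_1)+C(y_2)$ and the interference-free bound $C(P_1+Q_1)+C(Q_2)$.

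Finally, as $Q_2\to\infty$, the two sides of the condition in (a) tend to $\ln(1/g)$ and $k(Q_1)$. So if (b) fails, (a) holds for large $Q_2$. ∎

**Corollary 3.** *Consider the 2-user Gaussian IC with $P_1,P_2>0$ and $0<g_1,g_2<1$. Let $P=P_1+P_2$. If*
$$k(g_1P)+k(g_2P)=k(P),\tag{10}$$
*then TDMA is sum-capacity optimal and $C_\Sigma=C(P_1+P_2)$. For every $P$ and every $g_1\in(0,1)$, exactly one $g_2\in(0,1)$ satisfies (10).*

*Proof.* With $Q_1=Q_2=0$, (10) shows that (6) is solved by $\alpha_j=P_j/P$, $v_j=P$ and $p_j=g_{\bar\jmath}P$. Hence (7) holds, and the scheme is plain TDMA. The last claim follows since $k$ is continuous and strictly increasing. ∎

## V. Sum-Capacity Upper Bound

### A. An extremal inequality and the bound

**Theorem 2.** *Let $X,W,Z$ be independent random vectors in $\mathbb R^n$ with $Z\sim\mathcal N(0,I)$, $\mathbb E|X|^2\le nx$ and $\mathbb E|W|^2\le ny$. For every $0\le g<1$,*
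$$h(X+W+Z)-h(\sqrt g\,X+Z)\le nF_g(x,y).\tag{11}$$

If $\alpha$ is optimal in (3) and $\alpha n$ is an integer, equality holds for white Gaussian $X$ and $W$ supported on $\alpha n$ coordinates and on the remaining coordinates, respectively. Thus $F_g$ cannot be improved. We prove Theorem 2 in Sections V-B to V-D.

**Theorem 3.** *The network (2) with $g_1,g_2<1$ and arbitrary $b_1,b_2$ satisfies $C_\Sigma\le\overline C_\Sigma$.*

*Proof.* Let $R_j$ be the sum-rate of cell $j$. Give $W_{\bar\jmath}^n$ to receiver $j$. By Fano's inequality and the independence of the codewords,
$$n(R_j-\varepsilon_n)\le h(X_j^n+W_j^n+a_{\bar\jmath}X_{\bar\jmath}^n+Z^n)-h(a_{\bar\jmath}X_{\bar\jmath}^n+Z^n),$$
where $\varepsilon_n\to0$. Add the two bounds, and pair the first term of cell $j$ with the second term of cell $\bar\jmath$.

Each pair has the form (11), with $X=X_j^n$, $g=g_j$ and $W=W_j^n+a_{\bar\jmath}X_{\bar\jmath}^n$. After subtracting its mean, $W$ satisfies $\mathbb E|W|^2\le ny_j$. Theorem 2 completes the proof. ∎

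The argument extends to larger networks. Take $2K$ cells, split into two classes of $K$ cells, where cells of class $c\in\{1,2\}$ have powers $P_c,Q_c$. Center users cause no interference. The edge user of a cell $i$ of class $c$ interferes only with base stations $j$ of the other class, with squared gains $g_c\theta_{ji}$. We call this bipartite network *balanced* if $\sum_i\theta_{ji}=\sum_j\theta_{ji}=1$. An example is a ring of Wyner's type [19] with an even number of cells, where each edge user reaches both neighbors with gain $a$. There $g_1=g_2=2a^2$.

**Corollary 4.** *If the class parameters of a balanced bipartite network satisfy the assumptions of Theorem 1, then its sum-capacity is $K\overline C_\Sigma$.*

*Proof.* For achievability, all cells of class $c$ use the schedule of cell $c$ in Section III-B.

For the converse, the entropy power inequality gives $h(\sum_i\sqrt{\theta_i}A_i)\ge\sum_i\theta_ih(A_i)$ for independent $A_i$ and weights summing to one [20]. Hence the interference plus noise at a receiver $j$ that hears class $c$ has entropy at least $\sum_i\theta_{ji}h(\sqrt{g_c}X_i^n+Z^n)$. After adding the Fano bounds over $j$, each of these entropies has total weight one. Now apply Theorem 2 to each cell. ∎

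### B. A maximum entropy problem

It suffices to prove Theorem 2 for centered $W$ and bounded $X$. Indeed, truncations of $X$ converge to $X$ in $L^2$, and entropy after adding Gaussian noise is continuous under such convergence [21].

For $t>0$, let $S_t=X+\sqrt t\,Z$, with density $q=e^{-f}$. Let $\mathcal K$ be the set of convex Lipschitz functions on $\mathbb R^n$. Up to a constant, $|z|^2/(2t)-f(z)$ equals $\ln\mathbb E\exp\big(\langle X,z\rangle/t-|X|^2/(2t)\big)$. Therefore
$$\frac{|z|^2}{2t}-f(z)\in\mathcal K.\tag{12}$$

For $\tau\ge t$, define
$$M(t,\tau)=\inf_{\Phi\in\mathcal K}\left\{\mathbb E\left[\frac{|S_t|^2}{2\tau}-\Phi(S_t)\right]+\ln\int e^{\Phi(z)-|z|^2/(2\tau)}\,dz\right\}.\tag{13}$$
As an infimum of continuous functions, $M$ is upper semicontinuous. Choosing the function in (12) gives
$$M(t,t)\le h(S_t).\tag{14}$$

Suppose that $S$ has the law of $S_t$, and that $T$ has a density, a finite second moment and $\mathbb E[T|S]=S$. Then
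$$h(T)\le M(t,\tau)+\frac{\mathbb E|T-S|^2}{2\tau}.\tag{15}$$
To see this, bound $h(T)$ by the cross entropy with the density proportional to $e^{\Phi(z)-|z|^2/(2\tau)}$. Then use $\mathbb E\Phi(T)\ge\mathbb E\Phi(S)$ and $\mathbb E|T|^2=\mathbb E|S|^2+\mathbb E|T-S|^2$.

For the next three lemmas, fix $\tau>t$ and write $S=S_t$.

**Lemma 1.** *The infimum in (13) is attained at some $\Phi\in\mathcal K$. Let $\rho$ be the density proportional to $e^{\Phi(z)-|z|^2/(2\tau)}$, and let $\omega=\rho-q$. Then*
$$\int\Psi\,\omega\ge0\quad\text{for all }\Psi\in\mathcal K,\qquad\int\Phi\,\omega=0.\tag{16}$$
*There is a random vector $T$ with density $\rho$ such that $\mathbb E[T|S]=S$, $\nabla\Phi(T)=\nabla\Phi(S)$ almost surely, and (15) holds with equality.*

*Proof.* Let $\gamma$ be the $\mathcal N(0,\tau I)$ density. We first maximize $\mathbb E\Phi(S)$ over all finite convex $\Phi$ with $\int e^\Phi\gamma=1$. Jensen's inequality and the variational formula for relative entropy give
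$$\Phi(z)\le\mathbb E\,\Phi(z+\sqrt\tau Z)\le D\big(\mathcal N(z,\tau I)\,\|\,\gamma\big)=\frac{|z|^2}{2\tau}.$$

Since $\Phi=0$ is feasible, we may take a maximizing sequence with $\mathbb E\Phi(S)\ge0$. It is then bounded in $L^1(q)$, and hence locally bounded in $L^1$. By convexity, a subsequence converges locally uniformly. Fatou's lemma shows that the limit $\Phi$ is a maximizer. By optimizing over additive constants, $\Phi$ also maximizes
$$\Lambda(\Psi)=\mathbb E\Psi(S)-\int e^\Psi\gamma$$
over convex $\Psi$ with a finite integral.

We next show that $\Phi$ is Lipschitz. Let $\ell$ be an affine function supporting $\Phi$ at $0$. Since $\tau>t$ and $X$ is bounded, there is $N$ with $e^\ell\gamma>q$ for $|z|\ge N$. Let $\Phi_N$ be the supremum of the affine functions supporting $\Phi$ at points of the ball $|z|\le N$. Then $\Phi_N\in\mathcal K$, $\ell\le\Phi_N\le\Phi$, and $\Phi_N=\Phi$ on the ball. Moreover,
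$$\Lambda(\Phi_N)-\Lambda(\Phi)\ge\int(\Phi-\Phi_N)(e^\ell\gamma-q).$$
Optimality forces $\Phi=\Phi_N$. So $\Phi\in\mathcal K$, and it attains (13).

The perturbations $\Phi+\epsilon\Psi$ with $\epsilon>0$, and $(1+\epsilon)\Phi$ with $|\epsilon|<1$, give (16). Strassen's theorem [22] states that two integrable laws ordered by all convex test functions admit a martingale coupling. Lipschitz test functions suffice, by monotone approximation. Thus there is $T$ with density $\rho$ and $\mathbb E[T|S]=S$.

The random variable $\Phi(T)-\Phi(S)-\langle\nabla\Phi(S),T-S\rangle$ is nonnegative and has mean zero, so it vanishes. Hence $\nabla\Phi(S)$ is a subgradient at $T$. Since $\Phi$ is differentiable almost everywhere, $\nabla\Phi(T)=\nabla\Phi(S)$. Finally, $\mathbb E\Phi(T)=\mathbb E\Phi(S)$ gives equality in (15). ∎

### C. A variance comparison

Let $L$ be a Lipschitz constant of $\Phi$. Call a smooth function $G$ on $\mathbb R^n$ *admissible* if each of its derivatives of order at least two is bounded, and $\nabla^2G\succeq\eta I$ for some $\eta>0$. Note that $\omega$ is locally Lipschitz, and that $\omega$ and $\nabla\omega$ have Gaussian decay.

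**Lemma 2.** *Every admissible $G$ satisfies $\int\langle\nabla G(\nabla\Phi),\nabla\omega\rangle\le0$.*

*Proof.* We deform $\Phi$ inside $\mathcal K$ and apply (16). For $0<\delta<1$, let $\Phi_\delta(z)=\mathbb E\Phi(z+\delta Z)$. This function is convex and $L$-Lipschitz, its derivatives of every positive order are bounded, and $|\Phi_\delta-\Phi|\le L\delta\sqrt n$. Consider
$$\partial_r\Psi_r=\operatorname{div}\big(\nabla G(\nabla\Psi_r)\big),\qquad\Psi_0=\Phi_\delta,\qquad0\le r\le1.\tag{17}$$

We use the following case of [23, Ch. V, Thm. 8.1]. Suppose that $\mathbf a(z,u)$ is smooth, that $\mathbf a(z,0)$ and each derivative of $\mathbf a$ of positive order are bounded, and that $\partial\mathbf a/\partial u\succeq\eta I$. Then $\partial_rw=\operatorname{div}\mathbf a(z,\nabla w)$ with $w_0=0$ has a classical solution on $\mathbb R^n\times[0,1]$, with $w$, $\partial_rw$, $\nabla w$ and $\nabla^2w$ bounded. Taking $\mathbf a(z,u)=\nabla G(\nabla\Phi_\delta(z)+u)$ gives a solution $\Psi=\Phi_\delta+w$ of (17).

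We claim that every $\Psi_r$ is $L$-Lipschitz and convex. Define, as functions of $(z,d,r)$,
$$D_1=L|d|-\Psi_r(z+d)+\Psi_r(z),\qquad D_2=\Psi_r(z+d)+\Psi_r(z-d)-2\Psi_r(z).$$
Both are nonnegative at $r=0$, and bounded below because $w$ is bounded. We have
$$\nabla\Psi_r(z\pm d)-\nabla\Psi_r(z)=\tfrac12(\nabla_zD_2\pm\nabla_dD_2).$$
Let $A=\nabla^2G(\nabla\Psi_r(z))$. Since $\nabla^2G$ is Lipschitz and $\nabla^2\Psi$ is bounded, (17) gives, for some constant $c$,
$$\partial_rD_2\ge\operatorname{tr}(A\nabla_z^2D_2)-c\,|\nabla_{(z,d)}D_2|.$$

Suppose that $D_2+\epsilon e^{c'r}(1+|z|^2+|d|^2)$ reaches zero, for some $\epsilon>0$. At the first such time, its zero is a spatial minimum and its time derivative there is nonpositive. But the last inequality shows that this derivative is at least
$$\epsilon e^{c'r}\left[c'(1+|z|^2+|d|^2)-2\operatorname{tr}A-2c\,|(z,d)|\right],$$
which is positive for large $c'$. This is a contradiction, and letting $\epsilon\to0$ gives $D_2\ge0$.

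For fixed $d$, we similarly have $\partial_rD_1\ge\operatorname{tr}(A\nabla_z^2D_1)-c|\nabla_zD_1|$. The same argument in $z$ alone gives $D_1\ge0$, which proves the claim.

By (16), $\int\Psi_r\omega\ge0$ for all $r$, and $\int\Psi_0\omega\le2L\delta\sqrt n$. Integrating (17) against $\omega$ yields
$$\int_0^{\sqrt\delta}\!\!\int\langle\nabla G(\nabla\Psi_r),\nabla\omega\rangle\,dz\,dr=\int(\Psi_0-\Psi_{\sqrt\delta})\,\omega\le2L\delta\sqrt n.$$
So the inner integral is at most $2L\sqrt{n\delta}$ at some time $r_\delta\le\sqrt\delta$.

The field $\nabla G(\nabla\Psi_r)$ is bounded uniformly in $r$ and $\delta$. Hence (17) implies $\Psi_{r_\delta}\to\Phi$ in the sense of distributions as $\delta\to0$. These functions are convex and $L$-Lipschitz, so they converge locally uniformly and their gradients converge almost everywhere. Dominated convergence completes the proof. ∎

Let $U=\nabla\Phi(S)=\nabla\Phi(T)$ and $B=\mathbb E[S|U]=\mathbb E[T|U]$. Thus $U$ identifies the flat piece of $\Phi$ containing both $S$ and $T$, and $B$ is their common barycenter on that piece.

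**Lemma 3.** $\ \mathbb E|S-B|^2/t\ \ge\ \mathbb E|T-B|^2/\tau$.

*Proof.* We have $-\nabla\ln\rho(T)=T/\tau-U$ and $-\nabla\ln q(S)=\nabla f(S)$. Set $\xi=T/\tau-U-\nabla f(S)$, which lies in $L^2$. Lemma 2 says that $\mathbb E\langle\nabla G(U),\xi\rangle\ge0$ for admissible $G$. We will deduce
$$\mathbb E\langle B,\xi\rangle\ge0\tag{18}$$
by approximating $B$ in $L^2$ by vectors $\nabla G(U)$.

Write $B=\beta(U)$. The point $S$ maximizes the concave function $z\mapsto\langle U,z\rangle-\Phi(z)$. By the conditional Jensen inequality, so does $B$, almost surely. For large $N$, Lusin's theorem therefore gives a compact set $\mathcal A$ such that:

- $\beta$ is continuous on $\mathcal A$, with $|\beta|\le N$ there;
- for every $u\in\mathcal A$, $\beta(u)$ maximizes $\langle u,z\rangle-\Phi(z)$;
- $\Pr(U\notin\mathcal A)\le\Pr(|B|>N)+N^{-3}$.

Let $\nu$ be the law of $U$ restricted to $\mathcal A$, and replace $\mathcal A$ by the support of $\nu$. For $\eta,\lambda>0$, define
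$$G(u)=\frac\eta2|u|^2+\frac1\lambda\ln\int_{\mathcal A}e^{\lambda H(u,w)}\,\nu(dw),$$
$$H(u,w)=\langle u,\beta(w)\rangle-\Phi(\beta(w))+\eta\left(\langle u,w\rangle-\tfrac12|w|^2\right).$$
Since $H$ is affine in $u$ with bounded slope, $G$ is admissible. Also $|\nabla G(U)|\le N+2\eta L$.

For $u\in\mathcal A$, the function $H(u,\cdot)$ is continuous on $\mathcal A$ and has its unique maximum at $w=u$. Hence $\nabla G(u)\to\beta(u)+2\eta u$ as $\lambda\to\infty$. It follows that
$$\limsup_{\lambda\to\infty}\|\nabla G(U)-B\|_{L^2}\le2\eta L+\big\|(N+|B|)\mathbf 1_{\{U\notin\mathcal A\}}\big\|_{L^2}.$$
Since $B\in L^2$, the right side tends to zero as $\eta\to0$ and $N\to\infty$. This proves (18).

Integration by parts gives $\mathbb E\langle S,\nabla f(S)\rangle=n=\mathbb E\langle T,T/\tau-U\rangle$. Therefore
$$\begin{aligned}
\frac{\mathbb E|T-B|^2}{\tau}&\overset{(a)}{=}\mathbb E\langle T-B,\,T/\tau-U\rangle\\
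&\overset{(b)}{\le}\mathbb E\langle S-B,\nabla f(S)\rangle\\
&\overset{(c)}{=}\mathbb E\langle S-B,\nabla f(S)-\nabla f(B)\rangle\ \overset{(d)}{\le}\ \frac{\mathbb E|S-B|^2}{t}.
\end{aligned}$$
Here $(a)$ and $(c)$ hold because $T-B$ and $S-B$ have mean zero given $U$. Step $(b)$ is (18), and $(d)$ uses $\nabla^2f\preceq I/t$, which follows from (12). ∎

Let $\Delta=\mathbb E|T-S|^2$. Since $B$ is a function of $S$, Lemma 3 gives
$$\Delta=\mathbb E|T-B|^2-\mathbb E|S-B|^2\le\frac{\tau-t}{\tau}\,\mathbb E|T-B|^2.$$
The Fisher information of $T$ is $J(T)=\mathbb E|T/\tau-U|^2$. For any $s>0$, subtracting the conditional mean given $U$ yields
$$\begin{aligned}
J(T)-\frac{2n}s+\frac{\mathbb E|T|^2}{s^2}&=\mathbb E\left|\left(\frac1\tau-\frac1s\right)T-U\right|^2\\
&\ge\left(\frac1\tau-\frac1s\right)^2\mathbb E|T-B|^2\ \ge\ \left(\frac1\tau-\frac1s\right)^2\frac{\tau\Delta}{\tau-t}.
\end{aligned}$$
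Using $\mathbb E|T|^2\le n(x+t)+\Delta$, we obtain
$$J(T)\ge\frac{2n}s-\frac{n(x+t)}{s^2}+\frac{\Delta}{\tau-t}\left(\frac1\tau-\frac2s+\frac t{s^2}\right).\tag{19}$$

### D. Proof of Theorem 2

For $g=0$, (11) is the Gaussian maximum entropy bound. Let $0<g<1$. By continuity of $F_g$, we may assume $x,y>0$. We increase $t$ from $1$ to $1/g$, and vary $\tau$ so that the unknown $\Delta$ in (19) cancels.

Fix $v>0$ and let $s=t+v$. For $t\in[1,1/g]$, define $\tau(t)\ge t$ by
$$k\big(\tau/t-1\big)=k(v/t)-k(gv).\tag{20}$$
The function $\tau$ is continuous. It satisfies $\tau(1/g)=1/g$ and $\tau(1)=1+p$, where $k(p)=k_g(v)$. For $t<1/g$, it is smooth and $\tau(t)>t$. Equation (20) says that $\ln\tau+t/\tau-\ln s-t/s$ is constant, so
$$\frac{\tau'}{\tau^2}=-\frac1{\tau-t}\left(\frac1\tau-\frac2s+\frac t{s^2}\right).\tag{21}$$

Let $m(t)=M(t,\tau(t))$. Fix $t<1/g$, take the pair $(S,T)$ of Lemma 1, and let $Z'$ be an independent standard Gaussian vector. The pair $(S+\sqrt\epsilon Z',\,T+\sqrt\epsilon Z')$ satisfies the assumptions of (15) at time $t+\epsilon$. Hence
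$$m(t+\epsilon)-m(t)\ge h(T+\sqrt\epsilon Z')-h(T)-\frac\Delta2\left(\frac1{\tau(t+\epsilon)}-\frac1{\tau(t)}\right).$$
De Bruijn's identity [20] and the lower semicontinuity of Fisher information show that the entropy difference is at least $\epsilon J(T)/2+o(\epsilon)$. By (19) and (21),
$$\liminf_{\epsilon\downarrow0}\frac{m(t+\epsilon)-m(t)}\epsilon\ge\frac{J(T)}2+\frac{\tau'\Delta}{2\tau^2}\ge\frac n2\left(\frac1s-\frac{x-v}{s^2}\right).\tag{22}$$

An upper semicontinuous function $\psi$ on $[1,1/g]$ with nonnegative lower right derivative on $[1,1/g)$ satisfies $\psi(1/g)\ge\psi(1)$. Indeed, for $\eta>0$ the set $\{t:\psi(t)\ge\psi(1)-\eta(t-1)\}$ is closed, and its largest element cannot be smaller than $1/g$. We may therefore integrate (22):
$$m(1)\le m(1/g)-\frac n2\ln\frac{v+1/g}{v+1}+n(x-v)\phi_g'(v).$$

By (14), $m(1/g)\le h(\sqrt gX+Z)+\frac n2\ln(1/g)$. By (15), $h(X+W+Z)\le m(1)+nyC'(p)$. Combining these three bounds gives
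$$h(X+W+Z)-h(\sqrt gX+Z)\le n\left[\phi_g(v)+(x-v)\phi_g'(v)+yC'(p)\right]\tag{23}$$
for all $v,p>0$ with $k(p)=k_g(v)$.

If $k(y)<\ln(1/g)$, choose $\alpha,v,p$ as in (6). Then $x=\alpha v$ and $y=(1-\alpha)p$. By (4), the bracket in (23) equals
$$\alpha\phi_g(v)+(1-\alpha)\left[\tfrac12k_g(v)+pC'(p)\right]=\alpha\phi_g(v)+(1-\alpha)C(p)=F_g(x,y).$$

If $k(y)\ge\ln(1/g)$, let $g_0=e^{-k(y)}\le g$. By data processing, $h(\sqrt gX+Z)$ is nondecreasing in $g$. The previous case thus bounds the left side of (11) by $nF_{g'}(x,y)$ for every $0<g'<g_0$. As $g'\uparrow g_0$, this tends to $nC(y)=nF_g(x,y)$. ∎

## VI. Discussion

The comparison in [4] shows that TDMA improves on simultaneous Gaussian transmission within a cell. Theorem 2 shows that, for the quantity (1), nothing improves on TDMA. This includes discrete inputs, lattice codes and inputs with memory.

Consider the symmetric two-cell network with cell-edge interference, $P=Q=3$ and $a_1=a_2=0.5$. Condition (9) holds strictly, with $\alpha\approx0.27$. The sum-capacity is about $2.36$ bits per channel use. Naive TIN achieves $2.15$ bits, and TDMA among all four users achieves $1.85$ bits. Since $\alpha_1,\alpha_2$ depend continuously on the parameters, Theorem 1 applies on a neighborhood of this point in $(P_1,P_2,Q_1,Q_2,g_1,g_2)$.

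For the PIMAC of Corollary 2, take all powers equal to $10$, as in [4]. Part (a) applies for $0<|h_{12}|\le0.41$, and part (b) for $0.48\le|h_{12}|<1$. At $h_{12}=0.4$, the interference is above the noise level and the sum-capacity is about $3.58$ bits. Naive TIN achieves $3.33$ bits there, and the Z channel bound of [4] gives $3.93$ bits.

For the symmetric 2-user IC with $P_1=P_2=10$, (10) gives $g\approx0.283$. The noisy interference condition of [1]–[3] holds only up to $g\approx0.078$.

The exact results have two restrictions. First, the center users must cause no interference. Otherwise Theorem 1 gives only a gap, and some restriction is unavoidable because alignment can outperform TDMA-TIN [8]. Second, the regimes do not cover all powers and gains. For example, if $g_jv_j>p_{\bar\jmath}$, the center user cannot equalize the received power across its slots, and the scheme of Section III-B is infeasible. This accounts for the uncovered interval in the PIMAC example.

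## VII. Conclusion

We have shown that Gaussian time division gives the supremum per dimension of the entropy difference (1), for all powers and all weak cross gains. This gives a sum-capacity upper bound for the two-cell uplink. With cell-edge interference, TDMA-TIN with power control meets the bound throughout the soft frequency reuse regime (7). The bound also gives exact results, under the stated conditions, for the PIMAC, the 2-user IC and balanced bipartite networks. The remaining parameter ranges, and exact results with interfering center users, are left for future work.
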